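\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Round-Robin with Retry Limits is Asymptotically Optimal for Minimizing Age with Sublinear Memory over Random Heterogeneous HARQ Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistent round-robin (RR-P) stores nothing about individual terminals, yet under a common Hybrid ARQ (HARQ) model its Age of Information (AoI) is asymptotically within $6.4\%$ of the optimum. This paper determines, to leading order, the best AoI of any scheduler with $o(N)$ memory for $N$ terminals, HARQ buffers included. The channels are unknown and drawn independently from a fixed distribution. Their error probabilities do not increase with retransmissions, and their decoding times have bounded second moments. We prove that the optimal AoI is $N$ times the value of a single-terminal problem, up to $o(N)$, and that round-robin with a periodic sequence of retry limits approaches it with $\log_2N+O(1)$ bits. For stochastically ordered channels, we give a necessary and sufficient condition for RR-P itself to be asymptotically optimal in this class. The condition always holds in the HARQ model above, so removing any fixed part of the gap requires linear memory. Finally, one $O(\log N)$-bit policy that does not know the distribution is asymptotically within a factor $(\log_2e)^2\cong2.081$ of the channel-aware optimum. Over all distributions considered, no smaller factor is possible with $o(N)$ memory.
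\end{abstract}

\section{Introduction}
Age of Information (AoI) \cite{kaul12} measures how old the latest status held by a receiver is. In massive machine-type networks, many terminals with different and unknown link qualities share one channel. A scheduler for such a network is judged both by its AoI and by how much it must learn and remember about each terminal.

The achievable AoI is well understood when the channels are known. Kadota \emph{et al.} \cite{kadota18} gave a square-root lower bound for standard Automatic Repeat reQuest (ARQ), and Jiang \cite{jiangfluid} used fluid limits to show its asymptotic tightness with finitely many channel classes. Index policies \cite{kadota18} use the age and channel quality of every terminal. Cyclic schedulers \cite{cyclic} do without the ages, but are designed from the individual channel statistics. Learning policies \cite{ceran21} acquire these statistics and store them. At the other extreme, Persistent Round-Robin (RR-P) serves the terminals in turn, each until it succeeds, and remembers only whose turn it is. Under ARQ it can be worse than the optimum by an unbounded factor \cite{kadota18}. Kaul and Yates \cite{kaulyates} analyzed round-robin with one common retry limit. They showed that an infinite limit is best for identical terminals, and that a finite one can be better otherwise.

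Hybrid ARQ (HARQ) changes this comparison, because combining retransmissions keeps a poor terminal from holding the channel for long. Jiang \cite{jiang20}, whose work is our starting point, proved that RR-P is asymptotically within $6.4\%$ of the optimum under a HARQ model for fading channels, with a similar bound for a finite-blocklength model. This leaves open whether the remaining gap is a defect of RR-P or the cost of keeping no per-terminal state. It also leaves open what an equally frugal scheduler can achieve on channels where RR-P fails.

In this paper, we answer both questions as the number of terminals $N$ grows. The channels are drawn independently from a fixed distribution, with error probabilities that do not increase with retransmissions and with bounded second moments of the decoding time. Schedulers may be adaptive, randomized, time-varying and computationally unbounded. Only their memory, including the number of undecoded packets kept, is restricted. The results are as follows.

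\textbf{Exact leading-order AoI:} The optimum with $o(N)$ memory is given by a single-terminal formula. Round-robin with a periodic sequence of retry limits approaches it with $\log_2N+O(1)$ bits. Improving on it by any fixed fraction requires $\Omega(N)$ memory.

\textbf{Optimality of RR-P:} For stochastically ordered channels, RR-P attains this optimum if and only if a simple inequality on the residual decoding time holds. The inequality holds for every distribution in the fading model of \cite{jiang20}. In the finite-blocklength model, it holds for every distribution exactly when the decay rate is at most $\lambda^*\cong0.645$.

\textbf{A sharp universal factor:} A single $O(\log N)$-bit policy, which does not even know the distribution, is asymptotically $(\log_2e)^2$-optimal for ARQ and HARQ alike. In the worst case over distributions, no $o(N)$-memory scheduler does better, even if it knows the distribution.

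The main step is the lower bound. Memory lower bounds are known for streaming bandits, e.g., \cite{akp22}, but we know of no published one for AoI scheduling. We borrow from time--space tradeoffs \cite{bc82,bjs01} the idea of cutting time into blocks and enumerating the memory contents at their boundaries. The difficulty is that AoI depends jointly on the treatment of a terminal in many blocks, each of which probes the same channels adaptively. We show that the few terminals whose transmissions keep failing reveal retry limits that describe the whole population. The universal policy builds on universal restart sequences \cite{lsz93} and power-of-two schedules \cite{roundy85}. Its random geometric offset is a standard device, also used in kill-and-restart scheduling \cite{jager22}.

Section~\ref{sec_model} gives the model. Section~\ref{sec_opt} presents the main results, and Section~\ref{sec_num} evaluates them on examples. The remaining proofs are in the Appendix.

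\section{System Model}\label{sec_model}
A central node collects updates from $N$ terminals over a slotted channel, with at most one transmission per slot. A fresh status can be generated at any time. The AoI $h_n(t)$ of terminal-$n$ starts at $h_n(1)=1$ and grows by one per slot. If a packet first sent in slot $u$ is delivered in slot $t$, then $h_n(t+1)=t+1-u$. The average AoI of a policy $\pi$ is
\begin{equation}
\bar\Delta_\pi\triangleq\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{n=1}^N\E[h_n(t)].
\end{equation}

\subsection{Status Updates with HARQ}
Each transmission is followed at once by an error-free ACK or NACK. A \emph{channel type} is a nonincreasing function $g:\{0,1,\ldots\}\to[0,1]$. A packet that has failed $r$ times fails again with probability $g(r)$, independently of everything else. Standard ARQ is the case $g\equiv p$. The two HARQ models of \cite{jiang20} are
\begin{equation}\label{gr}
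g(r)=\frac{p}{r+1}\quad\text{(fading)},\qquad g(r)=p\lambda^r\quad\text{(finite blocklength)},
\end{equation}
where $p\in[0,1]$ depends on the terminal and $\lambda\in(0,1)$ is common.

Let $K$ be the number of attempts needed when one packet is sent until it is decoded. Then
\[
F_g(j)\triangleq\Pr\{K>j\mid g\}=\prod_{r=0}^{j-1}g(r),\qquad m_g\triangleq\E[K\mid g],
\]
with $F_g(0)=1$ and $F_g(\infty)=0$.

The types $g_1,\ldots,g_N$ are drawn independently from a distribution $Q$, called the \emph{profile}, and then stay fixed. Expectations include this draw. Throughout, $Q$ does not depend on $N$, and there is a constant $\kappa=\kappa(Q)<\infty$ such that
\begin{equation}\label{kappa}
\E[K^2\mid g]\le\kappa\quad\text{for $Q$-almost every }g.
\end{equation}
This holds for every distribution of $p$ in \eqref{gr}, and for ARQ with $p$ bounded away from one. For $j,j_1,\ldots,j_d\in\{0,1,\ldots,\infty\}$, define
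\begin{equation}
f(j_1,\ldots,j_d)\triangleq\E\Big[\prod_{i=1}^dF_g(j_i)\Big],\qquad
c(j)\triangleq\E[\min(K,j)]=\sum_{i=1}^jf(i-1),\qquad \bar m\triangleq\E[K].
\end{equation}

\subsection{State, Action and Problem Formulation}
A packet is \emph{pending} if it has failed and is still kept for combining. Each terminal has at most one. In each slot the scheduler idles, retransmits a pending packet, or requests a new packet from a terminal, which replaces any pending one.

\begin{defi}\label{defB}
Between slots, a \emph{$B$-bit scheduler} retains only a \emph{configuration}. This consists of one of at most $2^B$ control states and the set of terminals with a pending packet, which has size at most $B$. The action in slot $t$ is a function of $t$, the configuration, and a random seed independent of the channels. The next control state and the packets to be discarded are functions of the same arguments and the feedback bit. All these functions may depend on $N$ and $Q$.
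\end{defi}

The clock, the seed and the program are free. Pending packets are counted because each occupies a HARQ buffer. RR-P is a $\lceil\log_2N\rceil$-bit scheduler for $N\ge2$. Denote by $\bar\Delta_{\mathsf{opt}}(N,B)$ the infimum of $\bar\Delta_\pi$ over $B$-bit schedulers.

The benchmark without a memory restriction is
\begin{equation}
V_\infty(Q)\triangleq\tfrac12\big(\E[\sqrt{m_g}]\big)^2 .
\end{equation}
The first part of the next lemma is the bound of \cite{kadota18,jiang20}. A proof for our setting is included for completeness.

\begin{lemma}\label{lmBench}
Every policy, even one that knows the types and has unlimited memory, satisfies $\bar\Delta_\pi\ge NV_\infty(Q)$. Conversely, for every $\delta>0$ there is a constant $C$ such that $\bar\Delta_{\mathsf{opt}}(N,CN)\le N(V_\infty(Q)+\delta)$ for all large $N$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_bench}.
\end{IEEEproof}

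\section{Optimality of Round-Robin with Sublinear Memory}\label{sec_opt}
We first define the single-terminal problem. We then show that its value bounds every small scheduler from below and is approached by round-robin. The last two subsections study this value.

A \emph{visit with limit $j$} starts a new packet and sends it in consecutive slots until it is decoded or has failed $j$ times, in which case it is discarded. A visit with limit $0$ is skipped. A \emph{word} is a sequence $\bj=(j_1,\ldots,j_L)\in\{0,1,\ldots,\infty\}^L$, of any finite length, with at least one entry $\infty$. With indices taken modulo $L$, define
\begin{align}
A(\bj)&\triangleq\frac12+\frac1L\sum_{k=1}^L\sum_{d=1}^Lf(j_{k-d+1},\ldots,j_k),\qquad
W(\bj)\triangleq\frac1L\sum_{k=1}^Lc(j_k),\label{AW}\\
V(Q)&\triangleq\inf_{\bj}A(\bj)W(\bj).\label{V}
\end{align}
Suppose that a terminal of random type receives an instantaneous visit with limit $j_k$ at each integer time $k$. Then $A(\bj)$ is its mean time since the last success, and $W(\bj)$ is its mean number of transmissions per unit time. The word $(\infty)$ gives $V(Q)\le\bar m/2$.

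\subsection{AoI Lower Bound with Sublinear Memory}
\begin{theorem}[Lower Bound]\label{thmLb}
For every profile $Q$ and every $\delta>0$, there is a $\beta>0$ such that, for all large $N$, every $B$-bit scheduler with $B\le\beta N$ satisfies
\[
\bar\Delta_\pi\ge N\big(V(Q)-\delta\big).
\]
\end{theorem}

The proof needs some preparation. Fix $\epsilon\in(0,1)$, $\beta\in(0,1/2]$, and integers $L\ge2$ and $R\ge1$ with $f(R-1)>0$. Divide time into \emph{blocks} of $b=\lfloor\epsilon N\rfloor$ slots, and group these into \emph{windows} of $L$ blocks. Fix the scheduler, its seed and one window, whose blocks are numbered $1,\ldots,L$.

\emph{Channel realization.} A transmission in block $k$ is \emph{local} if its packet was first sent in that block, and \emph{inherited} otherwise. Let $U_{n,k,i}$ be independent uniform variables on $[0,1]$. Let the $i$-th local transmission of terminal-$n$ in block $k$ fail if and only if $U_{n,k,i}\le g_n(r)$, where $r$ is the number of earlier failures of its packet. All other transmissions use separate randomness. This realizes the model. Put
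\[
K_{n,k}\triangleq\min\{i:U_{n,k,i}>g_n(i-1)\},\qquad Z_n\triangleq\big(g_n,(U_{n,k,i})_{k,i}\big).
\]
The $Z_n$ are independent and identically distributed. Given $g_n$, the variables $K_{n,1},\ldots,K_{n,L}$ are independent copies of $K$. Since $r\le i-1$ and $g_n$ is nonincreasing,
\begin{equation}\label{fail}
\text{the $i$-th local transmission of terminal-$n$ in block $k$ fails whenever }i<K_{n,k}.
\end{equation}
This holds however the scheduler restarts or interleaves packets.

\emph{Advice.} An \emph{advice} for a block is a configuration together with a set of at most $B$ slots of the block. An advice and $(Z_1,\ldots,Z_N)$ determine a \emph{run} of the block. The scheduler starts from the given configuration, local transmissions are resolved as above, and an inherited transmission succeeds exactly when its slot is in the given set.

At most $B$ inherited transmissions succeed in a real block. Hence the real block is the run of some advice, which we call the \emph{true} one. For $B\le\beta N$, the number of advice vectors for the $L$ blocks is at most
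\begin{equation}\label{count}
\bigg(2^B\Big(\sum_{i\le B}\binom Ni\Big)^2\bigg)^L\le\exp\big(3LN\beta\ln(e/\beta)\big).
\end{equation}

\emph{Witnesses.} Call terminal-$n$ a \emph{witness} if $K_{n,k}\ge R$ for all $k\le L$. Let $I_n$ be the indicator of this event. Its probability is
\[
\tau\triangleq\E[F_g(R-1)^L]\ge f(R-1)^L>0.
\]
For a fixed advice vector, let $X_{n,k}$ be the number of local transmissions of terminal-$n$ in the run of block $k$. For nonempty $\cS\subseteq\{1,\ldots,L\}$ and $\bj\in\{0,\ldots,R-1\}^{\cS}$, and for $k\le L$ and $1\le i\le R$, define
\begin{align}
D_{\cS,\bj}&\triangleq\sum_{n=1}^N\one\{X_{n,k}=j_k<K_{n,k}\ \forall k\in\cS\}\Big(1-\frac{f(\bj)}\tau I_n\Big),\label{D1}\\
D'_{k,i}&\triangleq\sum_{n=1}^N\one\{X_{n,k}\ge i,\ K_{n,k}\ge i\}\Big(1-\frac{f(i-1)}\tau I_n\Big).\label{D2}
\end{align}
Each sum compares a count over all terminals with its estimate from the witnesses alone.

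\begin{lemma}\label{lmWit}
For every fixed advice vector, each variable $D$ in \eqref{D1} and \eqref{D2} satisfies $\E[e^{zD}]\le e^{z^2N/(8\tau^2)}$ for all real $z$.
\end{lemma}
\begin{IEEEproof}
Consider an observer who simulates the runs of the blocks in $\cS$, one after another, with every $Z_n$ initially hidden. When a hidden terminal-$n$ makes its $i$-th local transmission in run $k$, the observer asks whether $K_{n,k}=i$. If not, then $K_{n,k}>i$ and the transmission fails by \eqref{fail}. If so, the observer reveals all of $Z_n$. This information suffices to carry out the runs.

Each question concerns one coordinate $Z_n$ and is determined by the earlier answers. By induction, the coordinates therefore remain independent given the answers. Each has its original law conditioned on the answers about it.

At the end, the indicator in \eqref{D1} selects exactly the hidden terminals with $X_{n,k}=j_k$ for all $k\in\cS$. This set is known to the observer. All that is known about a member is that $K_{n,k}>j_k$ for $k\in\cS$. This event has probability $f(\bj)$, and it contains $\{I_n=1\}$ because $j_k<R$. So the members are witnesses independently, each with probability $\tau/f(\bj)$. Conditionally, \eqref{D1} is a sum of at most $N$ independent centered terms, each in an interval of length at most $1/\tau$. Hoeffding's lemma gives the claim.

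For \eqref{D2}, simulate run $k$ only. In addition, reveal $Z_n$ whenever a hidden terminal is about to make its $i$-th local transmission. This happens exactly for the terminals selected in \eqref{D2}. Just before it happens, all that is known about $Z_n$ is $K_{n,k}\ge i$, so the terminal is a witness with conditional probability $\tau/f(i-1)$. In order of occurrence, the terms of \eqref{D2} are thus at most $N$ martingale differences, each in an interval of length at most $1/\tau$. Applying Hoeffding's lemma successively completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thmLb}]
Let $\xi$ be the largest absolute value of the variables \eqref{D1} and \eqref{D2} over \emph{all} advice vectors. By \eqref{count}, their number is at most
\[
M\triangleq\big((R+1)^L+LR\big)\exp\big(3LN\beta\ln(e/\beta)\big).
\]
Lemma~\ref{lmWit} and Jensen's inequality give $e^{z\E[\xi]}\le2Me^{z^2N/(8\tau^2)}$ for $z>0$. Optimizing over $z$,
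\[
\E[\xi]\le\xi_0\triangleq\frac1\tau\sqrt{\frac{N\ln(2M)}2}.
\]
Put $\eta\triangleq L(R^L\xi_0/N+L\beta)$. It does not depend on the scheduler, the seed or the window, and
\begin{equation}\label{eta}
\lim_{\beta\to0}\limsup_{N\to\infty}\eta=0\quad\text{for fixed }L,R.
\end{equation}

From now on use the true advice. It may depend on the channels in any way, but \eqref{D1} and \eqref{D2} are still bounded by $\xi$. Let $J_{n,k}=X_{n,k}$ if $X_{n,k}<R$, and $J_{n,k}=\infty$ otherwise. Define a probability distribution on $\{0,\ldots,R-1,\infty\}^L$ by
\[
\nu(\bj)\triangleq\frac1{N\tau}\sum_{n=1}^N\Pr\{I_n=1,\ (J_{n,1},\ldots,J_{n,L})=\bj\}.
\]
For each $\bj$, let $\bj^+\triangleq(j_1,\ldots,j_{L-1},\infty)$, which is a word. We bound the $\nu$-averages of $W(\bj^+)$ and $A(\bj^+)$.

\emph{Transmissions.} Block $k$ has $b$ slots, so \eqref{D2} gives
\[
b\ge\sum_{i=1}^R\sum_{n=1}^N\Pr\{X_{n,k}\ge i,\ K_{n,k}\ge i\}
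\ge N\sum_{i=1}^Rf(i-1)\,\nu\{j_k\ge i\}-R\xi_0
=N\E_\nu[c(\min(j_k,R))]-R\xi_0.
\]
Let $\rho\triangleq c(R)/\bar m$. Since $j_k<R$ or $j_k=\infty$, we have $c(\min(j_k,R))\ge\rho\,c(j_k)$. Hence
\begin{equation}\label{Wb}
\E_\nu[W(\bj^+)]\le\frac{\epsilon+\eta}\rho+\frac{\bar m}L.
\end{equation}

\emph{Age.} Let $N_\cS$ be the number of terminals with no delivery in the blocks of $\cS$. By \eqref{fail}, a terminal with $X_{n,k}<K_{n,k}$ for all $k\in\cS$ has no local success there. At most $LB$ terminals have an inherited success. Sum \eqref{D1} over $\{0,\ldots,R-1\}^{\cS}$, and recall that $f$ vanishes when an argument is $\infty$. This gives
\begin{equation}\label{void}
\frac{\E[N_\cS]}N\ge\E_\nu\big[f\big((j_k)_{k\in\cS}\big)\big]-\frac{R^L\xi_0+LB}N
\ge\E_\nu\big[f\big((j_k)_{k\in\cS}\big)\big]-\frac\eta L.
\end{equation}
A terminal with no delivery in blocks $k-d+1,\ldots,k$ has age at least $(d-1)b$ throughout block $k$. Let $\Delta_{\mathsf w}$ be the expected AoI averaged over the terminals and the slots of the window. Then
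\begin{equation}\label{Ab}
\frac{\Delta_{\mathsf w}}b\ge\frac1L\sum_{k=1}^{L-1}\sum_{d=1}^k\frac{\E[N_{\{k-d+1,\ldots,k\}}]}N-1
\ge\E_\nu[A(\bj^+)]-\frac32-\eta.
\end{equation}
The last step uses \eqref{void} and the fact that the terms of $A(\bj^+)$ containing position $L$ vanish.

\emph{Conclusion.} By \eqref{V} and the Cauchy--Schwarz inequality,
\[
V(Q)\le\Big(\E_\nu\sqrt{A(\bj^+)W(\bj^+)}\Big)^2\le\E_\nu[A(\bj^+)]\,\E_\nu[W(\bj^+)].
\]
Together with \eqref{Wb} and \eqref{Ab}, this yields
\begin{equation}\label{final}
\frac{\Delta_{\mathsf w}}N\ge\frac{\lfloor\epsilon N\rfloor}N\left(\frac{V(Q)}{(\epsilon+\eta)/\rho+\bar m/L}-\frac32-\eta\right).
\end{equation}
The bound holds for every window and seed, hence also for $\bar\Delta_\pi/N$.

We can choose $R$ with $f(R-1)>0$ and $\rho$ arbitrarily close to one. If $K$ is bounded, take $R$ to be its largest value, and otherwise take $R$ large. Next choose $\epsilon$ small, then $L$ so that $\bar m/(\epsilon L)$ is small, and finally $\beta$ by \eqref{eta}. The right side of \eqref{final} then exceeds $V(Q)-\delta$ for all large $N$.
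\end{IEEEproof}

\subsection{Achievable AoI by Round-Robin with Cyclic Limits}
\begin{defi}
Given a word $\bj$ of length $L$, \emph{Round-Robin with Cyclic limits} (RR-C) visits the terminals in a fixed cyclic order. In round $k$, terminal-$n$ has limit $j_{k+\sigma_n}$, where the shifts $\sigma_n$ are independent and uniform modulo $L$.
\end{defi}

We analyze a more general construction, which is needed again later. Fix a period $\ell>0$ on an auxiliary \emph{virtual time} axis. A \emph{pattern} is a set of at most $\Lambda$ visits at distinct times in $[0,\ell)$, each with a limit, and at least one with limit $\infty$. Terminal-$n$ has a random pattern $P_n$, and the pairs $(g_n,P_n)$ are independent and identically distributed. Each pattern is repeated periodically and shifted by an independent phase $\phi_n$, uniform on $[0,\ell)$. The \emph{merged policy} performs all visits back to back, in order of virtual time.

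For one terminal in the stationary regime, let $A$ be the mean virtual time since its last successful visit. Let $W$ be its mean number of transmissions per unit of virtual time. Both are averaged over the type and the pattern.

\begin{lemma}\label{lmAch}
The merged policy satisfies
\begin{equation}\label{ach}
\bar\Delta_\pi\le NAW+6\kappa\Lambda^2+(2+\kappa)\Lambda\sqrt{\kappa N}.
\end{equation}
If the patterns are determined by the seed and their finite limits are at most $j_{\max}\ge1$, it needs at most $N\Lambda j_{\max}$ control states and one pending packet.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_ach}.
\end{IEEEproof}

\begin{theorem}\label{thmMain}
For every profile $Q$, if $B_N=o(N)$ and $B_N-\log_2N\to\infty$, then
\[
\lim_{N\to\infty}\frac{\bar\Delta_{\mathsf{opt}}(N,B_N)}N=V(Q).
\]
For every $\delta>0$, RR-C with a suitable word uses $\log_2N+O(1)$ bits and has AoI at most $N(V(Q)+\delta)$ for all large $N$.
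\end{theorem}
\begin{IEEEproof}
Take a word with $A(\bj)W(\bj)<V(Q)+\delta$. Give every terminal the pattern of period $L$ with limit $j_k$ at time $k-1$. The merged policy is RR-C: the fractional parts of the phases determine the cyclic order, and the integer parts determine the shifts. Its parameters $A$ and $W$ are those in \eqref{AW}. Lemma~\ref{lmAch} gives the upper bound and the memory size. Theorem~\ref{thmLb} gives the lower bound.
\end{IEEEproof}

\begin{remark}
All memory sizes between slightly more than $\log_2N$ and $o(N)$ give the same leading term. By Lemma~\ref{lmBench}, a sufficiently large constant number of bits per terminal approaches $V_\infty(Q)$. So whenever $V(Q)>V_\infty(Q)$, memory starts to help at exactly the linear scale.
\end{remark}

\subsection{Asymptotic Optimality of RR-P}
RR-P is RR-C with the word $(\infty)$. Given the types, its inter-delivery times have mean $\sum_nm_{g_n}$, so its AoI is at least half this sum. With Lemma~\ref{lmAch}, this gives $\bar\Delta_{\mathsf{RR\_P}}/N\to\bar m/2$, as in \cite[Theorem 1]{jiang20}. Thus RR-P is asymptotically optimal among $o(N)$-bit schedulers exactly when $V(Q)=\bar m/2$.

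Call a profile \emph{ordered} if any two of its types satisfy $F_g\le F_{g'}$ pointwise or $F_{g'}\le F_g$ pointwise. Profiles of ARQ, and of either model in \eqref{gr}, are ordered by $p$.

\begin{theorem}\label{thmRR}
For an ordered profile, $V(Q)=\bar m/2$ if and only if
\begin{equation}\label{crit}
\E[K-j\mid K>j]\le\E[K]+\E[\min(K,j)]\quad\text{for all $j\ge1$ with }\Pr\{K>j\}>0.
\end{equation}
Here $K$ is the decoding time of a terminal of random type. If \eqref{crit} fails at $j$, then RR-C with the word $(j,\infty)$ has a strictly smaller leading term than RR-P.
\end{theorem}
\begin{IEEEproof}
Since $\bar m-c(j)=\E[(K-j)^+]$, condition \eqref{crit} is equivalent to
\begin{equation}\label{crit2}
\frac{1-f(j)}{1+f(j)}\le\frac{c(j)}{\bar m}\quad\text{for all }j\in\{0,1,\ldots,\infty\}.
\end{equation}
The added cases, $j=0$ and $f(j)=0$, hold with equality. The word $(j,\infty)$ has $AW=(1+f(j))(c(j)+\bar m)/4$. This is smaller than $\bar m/2$ exactly when \eqref{crit2} fails at $j$, which proves necessity.

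For sufficiency, take any word and write $f_k=f(j_k)$. For an ordered profile, all products of the values $F_g(j)$ are similarly ordered in $g$. Chebyshev's association inequality therefore gives $f(j_{k-d+1},\ldots,j_k)\ge f_{k-d+1}\cdots f_k$. Define the periodic sequences
\[
x_k\triangleq\sum_{d=1}^Lf_{k-d+1}\cdots f_k,\qquad y_k\triangleq1+x_{k-1}.
\]
A product over a whole period is zero, so $x_k=f_ky_k$. Summing over one period,
\[
\sum_k(1-f_k)y_k=L,\qquad \sum_k(1-f_k^2)y_k^2=\sum_k(1+2x_k)\le2LA(\bj).
\]
By the Cauchy--Schwarz inequality and \eqref{crit2},
\[
L^2\le\sum_k(1-f_k^2)y_k^2\cdot\sum_k\frac{1-f_k}{1+f_k}\le2LA(\bj)\cdot\frac{LW(\bj)}{\bar m}.
\]
Hence $A(\bj)W(\bj)\ge\bar m/2$.
\end{IEEEproof}

Let $\psi(\lambda)\triangleq\sum_{i\ge0}\lambda^{i(i+1)/2}$, and let $\lambda^*\cong0.645$ be the solution of $\psi(\lambda)=2$.

\begin{coro}\label{coroRR}
In the fading model of \eqref{gr}, RR-P is asymptotically optimal among $o(N)$-bit schedulers for every distribution of $p$. In the finite-blocklength model, the same statement holds if and only if $\lambda\le\lambda^*$.
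\end{coro}
\begin{IEEEproof}
The right side of \eqref{crit} is at least $2$. Given the type, the mean residual time after $j\ge1$ failures is $\sum_{i\ge0}\prod_{r=j}^{j+i-1}g(r)$. It is largest at $j=1$ and $p=1$, where it equals $e-1$ in the first model and $\psi(\lambda)$ in the second. This proves the positive statements.

If $\psi(\lambda)>2$, let $p=1$ with probability $q>0$ and $p=0$ otherwise. At $j=1$, condition \eqref{crit} reads $\psi(\lambda)\le2+q\psi(\lambda)$, which fails for small $q$.
\end{IEEEproof}

\begin{remark}\label{rem64}
In the fading model, $m_g=e^p$. Let $p=1$ with probability $1/(1+\sqrt e)$ and $p=0$ otherwise. Corollary~\ref{coroRR} gives
\[
\frac{V(Q)}{V_\infty(Q)}=1+\frac{(\sqrt e-1)^2}{4\sqrt e}\cong1.064.
\]
The constant obtained in \cite{jiang20} as an upper bound on the gap of RR-P is therefore, for this profile, a lower bound on the gap of every $o(N)$-bit scheduler.
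\end{remark}

\subsection{Asymptotic $(\log_2e)^2$-Optimality of a Universal Policy}
The best word depends on $Q$. The next policy does not. It offers a limit of $x^2$ or more about once per $x$ units of virtual time. A terminal that needs $K$ attempts is then served at intervals of order $\sqrt K$, as the square-root rule requires, although the scheduler never remembers which terminal that is.

\begin{defi}
Let $v(k)$ be the exponent of the largest power of two dividing $k\ge1$, and let $\ell=\lceil N^{1/4}\rceil$. Terminal-$n$ is assigned $y_n=2^{u_n}$, with $u_n$ independent and uniform on $[0,1)$. Its pattern has period $\ell$ and a visit with limit $\infty$ at time $0$. For each $k\ge1$ with $ky_n<\ell$, it has a visit at time $ky_n$ with limit $\lfloor(y_n2^{v(k)})^2\rfloor$. The resulting merged policy is the \emph{ruler policy}.
\end{defi}

\begin{theorem}\label{thmUni}
The ruler policy is an $O(\log N)$-bit scheduler. For every profile $Q$, it satisfies
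\begin{equation}\label{uni}
\bar\Delta_{\mathsf{ruler}}\le\frac{N(\E[\sqrt K])^2}{2\ln^22}+O(N^{3/4})\le(\log_2e)^2\,NV_\infty(Q)+O(N^{3/4}),
\end{equation}
where the implied constant depends only on $\kappa$. Moreover,
\begin{equation}\label{sup}
\sup_Q\frac{V(Q)}{V_\infty(Q)}=(\log_2e)^2\cong2.081.
\end{equation}
Hence no smaller factor holds for all profiles with $o(N)$ bits, even if the scheduler is designed for the profile.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_uni}.
\end{IEEEproof}

\begin{remark}
The profiles that approach \eqref{sup} have deterministic decoding times spread over many scales. They describe idealized incremental redundancy over static channels, and lie outside the models in \eqref{gr}. The constant equals $2\cdot\big(1/(\sqrt2\ln2)\big)^2$, in which $1/(\sqrt2\ln2)$ is Roundy's constant for power-of-two schedules \cite{roundy85}.
\end{remark}

\begin{remark}
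The ruler policy does not need a long random table. The proof of Lemma~\ref{lmAch} uses only that the patterns and phases of any three terminals are independent. So $u_n$ and $\phi_n/\ell$ may be the fractional parts of two quadratic polynomials in $n$, whose six coefficients are independent and uniform on $[0,1)$.
\end{remark}

\section{Numerical Examples}\label{sec_num}
Table~\ref{tab} lists limits of $\bar\Delta/N$. The entries are evaluated from the formulas above and are not simulated. In the first two rows, RR-P is optimal for sublinear memory by Corollary~\ref{coroRR}.

In the third row, $99\%$ of the terminals always need one attempt and $1\%$ always need $10^4$. The word $(1,\ldots,1,\infty)$ of length $100$ has $A=0.995$ and $W=1.9999$. Retry limits thus reduce the AoI of RR-P by a factor of about $25$, and come within $0.5\%$ of the channel-aware optimum. The ruler policy achieves at most $4.13$ without knowing the profile.

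\begin{table}[!h]
\centering
\caption{Leading coefficient of the AoI}
\label{tab}
\begin{tabular}{l|c|c|c}
\hline
Profile & RR-P & Sublinear memory, $V(Q)$ & Unlimited memory, $V_\infty(Q)$\\
\hline
Fading, $p$ uniform on $[0,1]$ & $0.859$ & $0.859$ & $0.842$\\
Fading, profile of Remark~\ref{rem64} & $0.824$ & $0.824$ & $0.775$\\
Deterministic $K\in\{1,10^4\}$ & $50.495$ & between $1.980$ and $1.990$ & $1.980$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For independently drawn HARQ channels with nonincreasing error probabilities and bounded second moments, we have determined the leading term of the optimal AoI with sublinear memory. Round-robin with cyclic retry limits approaches it. For ordered channels, plain RR-P attains it exactly under condition \eqref{crit}, which always holds in the fading model. The worst-case cost of sublinear memory is the factor $(\log_2e)^2$, and one policy guarantees this factor for all profiles.

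The results are asymptotic. The constant $\beta$ given by our proof is very small because witnesses are rare, so useful bounds for moderate $N$ need another argument. The worst-case factor for standard ARQ alone also remains open.

\appendices
\section{Proof of Lemma~\ref{lmBench}}\label{app_bench}
Fix the types, and let $D_n$ be the number of deliveries of terminal-$n$ in $T$ slots. Use the coupling behind \eqref{fail}, with a new sequence of uniform variables after each delivery. Then the $d$-th delivery takes at least $K_n^{(d)}$ transmissions. Here the $K_n^{(d)}$ are independent copies of $K$ given $g_n$, and $K_n^{(d)}$ is independent of $\{D_n\ge d-1\}$. With $d_n\triangleq\E[D_n+1]$, Wald's identity gives
\[
\E\Big[\sum_{d=1}^{D_n+1}K_n^{(d)}\Big]=m_{g_n}d_n.
\]
The last term of the sum has mean at most $\E[\max_{d\le T+1}K_n^{(d)}]\le\sqrt{(T+1)\kappa}$. Therefore $\sum_nm_{g_n}d_n\le T+N\sqrt{(T+1)\kappa}$.

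The deliveries split the horizon into at most $D_n+1$ intervals, so $\sum_{t\le T}h_n(t)\ge T^2/(2(D_n+1))$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\frac1{TN}\sum_{t,n}\E[h_n(t)]\ge\frac T{2N}\sum_n\frac1{d_n}
\ge\frac{T\big(\sum_n\sqrt{m_{g_n}}\big)^2}{2N\big(T+N\sqrt{(T+1)\kappa}\big)}.
\]
Averaging over the types and letting $T\to\infty$ proves the first claim.

For the second claim, begin by delivering $n_0$ packets from each terminal in turn. Store each terminal's number of attempts, truncated at $n_0\lceil\sqrt\kappa\rceil$, and let $\hat m_n$ be this number divided by $n_0$. This takes a constant number of bits per terminal. The duration of this phase has a finite second moment, so it does not affect the long-run AoI.

Then run the merged policy with period $1$, giving terminal-$n$ exactly $\lceil\Lambda/\sqrt{\hat m_n}\rceil\le\Lambda$ equally spaced visits with limit $\infty$. This needs $O(\log N)$ further bits, and
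\[
AW\le\frac{\E[\sqrt{\hat m_1}]}2\left(\E\Big[\frac{m_{g_1}}{\sqrt{\hat m_1}}\Big]+\frac{\bar m}\Lambda\right).
\]
By the law of large numbers and bounded convergence, the right side tends to $V_\infty(Q)$ as the integers $n_0$ and $\Lambda$ grow. Fix them large enough and apply \eqref{ach}.

\section{Proof of Lemma~\ref{lmAch}}\label{app_ach}
The scheduler stores its position in the merged list of at most $N\Lambda$ visits. During a visit with a finite limit, it also stores the number of failures. This gives the memory claim.

Rescaling virtual time does not change $AW$, so let $\ell=1$. Then $W\ge1$. Extend the visits and their outcomes to the whole virtual axis. Let $Y_n$ be the random measure that places at each visit of terminal-$n$ the number of slots it uses, and let $Y=\sum_nY_n$. Let $a_n(s)\le1$ be the virtual time since the last successful visit of terminal-$n$ strictly before $s$. The uniform phases and \eqref{kappa} give
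\[
\E[Y_n(\mathsf ds)]=W\,\mathsf ds,\qquad \E[a_n(s)]=A,\qquad \E[Y_n([0,1))^2]\le\kappa\Lambda^2.
\]

During a visit at virtual time $s$, the age of terminal-$n$ is at most $Y([s-a_n(s),s])$. Its total age over the cycle $[0,1)$ is therefore at most
\[
G_n\triangleq\sum_{l=1}^N\sum_{l'=1}^N\int_{[0,1)}Y_l([s-a_n(s),s])\,Y_{l'}(\mathsf ds).
\]
If $n,l,l'$ are distinct, the corresponding term has mean $AW^2$ by independence. There are at most $3N$ other terms. Each has mean at most $\E[Y_l([-1,1))Y_{l'}([0,1))]\le2\kappa\Lambda^2$. Hence
\begin{equation}\label{G}
\E[G_n]\le N^2AW^2+6N\kappa\Lambda^2.
\end{equation}

Let $\mathcal E$ denote the types, patterns and phases. Given $\mathcal E$, the cycles are independent and identically distributed. Let $C_i$ be the length of cycle $i$ in slots, and let $\mu=\E[C_1\mid\mathcal E]$. The total age in cycle $i\ge2$ depends only on cycles $i-1$ and $i$, and it is at most $C_i(C_{i-1}+C_i)$. By the strong law, the time-average age of terminal-$n$ converges almost surely to an $\mathcal E$-measurable limit $\delta_n$, with
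\begin{equation}\label{dn}
\mu\delta_n\le\E[G_n\mid\mathcal E],\qquad
\delta_n\le2\mu+\frac{\operatorname{Var}(C_1\mid\mathcal E)}\mu\le2\mu+\kappa.
\end{equation}
The last step holds because each visit that is not skipped has mean length at least one and variance at most $\kappa$.

The average age over $T$ slots is at most $\frac2T\sum_{i\le T}C_i^2$, and these averages are uniformly integrable. Thus $\bar\Delta_\pi=\frac1N\sum_n\E[\delta_n]$.

Considering the cases $\mu\ge NW$ and $\mu<NW$ in \eqref{dn}, we obtain
\[
NW\delta_n\le\E[G_n\mid\mathcal E]+(2NW+\kappa)\,|NW-\mu|.
\]
The variable $\mu$ is a sum of $N$ independent terms with mean $W$ and values in $[0,\Lambda\sqrt\kappa]$. So $\E|NW-\mu|\le\Lambda\sqrt{\kappa N}$. Taking expectations, using \eqref{G}, and dividing by $NW\ge N$ gives \eqref{ach}.

\section{Proof of Theorem~\ref{thmUni}}\label{app_uni}
\subsection{Upper Bound}
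Each pattern has at most $\ell$ visits, and its finite limits are below $\ell^2$. By Lemma~\ref{lmAch}, $N\ell^3$ control states suffice.

Consider one terminal with parameter $y$. For $z>0$, let $x(z)$ be the smallest number of the form $y2^i$, $i\in\mathbb Z$, that is at least $\sqrt z$. Then $\log_2(x(z)/\sqrt z)$ is uniform on $[0,1)$, so
\begin{equation}\label{xz}
\E[x(z)]=\frac{\sqrt z}{\ln2},\qquad \E\Big[\frac1{x(z)}\Big]=\frac1{2\sqrt z\ln2}.
\end{equation}

Visits with limits $j_1,\ldots,j_d$ all fail with probability $\prod_iF_g(j_i)\le F_g(\max_ij_i)$. The right side is their failure probability if one value of $K$ is drawn and reused at every visit. This modification can therefore only increase $A$. Under it, the successful visits in $[0,\ell)$ are exactly the multiples of $x(K)$; note that $x(K)\ge y$ because $K\ge1$ and $y<2$. All gaps between successes are then at most $x(K)$, and
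\[
A\le\frac{\E[x(K)]}2=\frac{\E[\sqrt K]}{2\ln2}.
\]

A visit with a finite limit of at least $z$ lies at a positive multiple of $x(z)$. So there are at most $\ell/x(z)$ such visits per period. Using $\min(K,j)=\int_0^K\one\{j\ge z\}\,\mathsf dz$ and \eqref{xz},
\[
W\le\frac{\bar m}\ell+\E\int_0^K\frac{\mathsf dz}{x(z)}=\frac{\bar m}\ell+\frac{\E[\sqrt K]}{\ln2}.
\]
Lemma~\ref{lmAch} with $\Lambda=\ell$ gives the first inequality of \eqref{uni}. The second follows from $\E[\sqrt K\mid g]\le\sqrt{m_g}$. By Theorem~\ref{thmLb}, we also obtain $V(Q)\le(\log_2e)^2V_\infty(Q)$.

\subsection{Lower Bound}
Let $H\ge3$ be an integer. Let $S$ take values in $[1,H]$, with $\Pr\{S>s\}=1/s$ for $1\le s<H$. In the profile $Q_H$, each terminal draws $S$ once and then always needs $K=\lceil S^2\rceil$ attempts. Its type is $g(r)=\one\{r<K-1\}$, which is nonincreasing, and \eqref{kappa} holds. We have
\begin{equation}\label{QH}
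V_\infty(Q_H)\le\tfrac12(\E[S]+1)^2=\tfrac12(2+\ln H)^2,\qquad
\E[\min(S^2,s^2)]=2s-1\quad(1\le s\le H).
\end{equation}

Take any word, and put $\Gamma\triangleq\sqrt{2A(\bj)W(\bj)}$. Place its $L$ positions on a circle with equal spacing $W(\bj)/\Gamma$, and let $\ell$ now denote the circumference. For $s\in[1,H]$, the positions with $j_k\ge s^2$ cut the circle into gaps. Let $n(s)\ge1$ be the number of gaps and $q(s)$ the sum of their squared lengths. A terminal with parameter $S$ succeeds exactly at the positions with $j_k\ge S^2$. With this spacing, \eqref{AW} becomes
\begin{equation}\label{norm}
\E[q(S)]=\Gamma\ell,\qquad \sum_kc(j_k)=\Gamma\ell.
\end{equation}
Let $s_0=\ln H$. Since $q$ is nondecreasing, and $c(j)\ge2H-1\ge H$ for $j\ge H^2$, we obtain
\begin{equation}\label{ends}
q(s_0)\le s_0\Gamma\ell,\qquad n(H)\le\Gamma\ell/H.
\end{equation}

Start from the gaps at level $s_0$. Remove the positions with $s_0^2\le j_k<H^2$ one at a time, in nondecreasing order of $j_k$. Removing position $k$ merges two gaps, of lengths $x_k$ and $y_k$ say, and raises the sum of squares by $2x_ky_k$. With $s_k=\sqrt{j_k}$, this increase affects the terminals with $S>s_k$. Position $k$ thus contributes $2x_ky_k/s_k$ to $\E[q(S)]$. Also $c(j_k)\ge2s_k-1$ by \eqref{QH}. Adding the two identities in \eqref{norm} gives
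\begin{equation}\label{merge}
2\Gamma\ell\ge\sum_{k\text{ removed}}\Big(\frac{2x_ky_k}{s_k}+2s_k-1\Big)
\ge4\theta\sum_{k\text{ removed}}\sqrt{x_ky_k},\qquad\theta\triangleq\sqrt{1-\frac1{2s_0}}.
\end{equation}

Let $\Phi(s)$ be the sum of $x\log_2x$ over the gap lengths $x$ at level $s$. The binary entropy in bits satisfies $\mathsf H(t)\le2\sqrt{t(1-t)}$ for $t\in[0,1]$ \cite{lin91}. Merging gaps $x$ and $y$ therefore raises this sum by $(x+y)\mathsf H\big(x/(x+y)\big)\le2\sqrt{xy}$. By \eqref{merge},
\[
\Gamma\ell\ge\theta\big(\Phi(H)-\Phi(s_0)\big).
\]
Jensen's inequality and \eqref{ends} give
\[
\frac{\Phi(H)}\ell\ge\log_2\frac\ell{n(H)}\ge\log_2\frac H\Gamma,\qquad
\frac{\Phi(s_0)}\ell\le\log_2\frac{q(s_0)}\ell\le\log_2(s_0\Gamma).
\]
So $\Gamma\ge\theta\log_2\big(H/(s_0\Gamma^2)\big)$. It follows that either $\Gamma\ge\log_2H$, or
\[
\Gamma\ge\theta\big(\log_2H-\log_2\ln H-2\log_2\log_2H\big).
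\]
In both cases $\Gamma\ge(1-o(1))\log_2H$ as $H\to\infty$, uniformly over words. Hence $V(Q_H)\ge(1-o(1))(\log_2H)^2/2$. Together with \eqref{QH}, this proves \eqref{sup}. The last statement of the theorem follows from Theorem~\ref{thmLb} and Lemma~\ref{lmBench}.

\begin{thebibliography}{99}
\bibitem{kaul12} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{kadota18} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, 2018.
\bibitem{jiangfluid} Z. Jiang, ``Analyzing age of information in multiaccess networks by fluid limits,'' arXiv:2012.13663, 2020.
\bibitem{cyclic} S. Liyanaarachchi, S. Ulukus, and N. Akar, ``Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors,'' arXiv:2406.15541, 2024.
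\bibitem{ceran21} E. T. Ceran, D. G\"und\"uz, and A. Gy\"orgy, ``A reinforcement learning approach to age of information in multi-user networks with HARQ,'' arXiv:2102.09774, 2021.
\bibitem{kaulyates} S. K. Kaul and R. D. Yates, ``Status updates over unreliable multiaccess channels,'' arXiv:1705.02521, 2017.
\bibitem{jiang20} Z. Jiang, ``Round-robin is provably near-optimal for minimizing age with HARQ over heterogeneous unreliable multiaccess channels,'' arXiv:2010.10861, 2020.
\bibitem{akp22} A. Agarwal, S. Khanna, and P. Patil, ``A sharp memory-regret trade-off for multi-pass streaming bandits,'' arXiv:2205.00984, 2022.
\bibitem{bc82} A. Borodin and S. Cook, ``A time-space tradeoff for sorting on a general sequential model of computation,'' \emph{SIAM J. Comput.}, vol. 11, no. 2, 1982.
\bibitem{bjs01} P. Beame, T. S. Jayram, and M. Saks, ``Time-space tradeoffs for branching programs,'' \emph{J. Comput. Syst. Sci.}, vol. 63, no. 4, 2001.
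\bibitem{lsz93} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol. 47, no. 4, 1993.
\bibitem{roundy85} R. Roundy, ``98\%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems,'' \emph{Management Science}, vol. 31, no. 11, 1985.
\bibitem{jager22} S. J\"ager, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode, ``Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling,'' arXiv:2211.02044, 2022.
\bibitem{lin91} J. Lin, ``Divergence measures based on the Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 1, 1991.
\end{thebibliography}

\end{document}
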